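# The Gaussian Range of the Fourier Amplitudes of a Random Matrix Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fourier amplitudes $a_n$ of one eigenvalue of $H_1\cos\varphi+H_2\sin\varphi$, for independent GOE, GUE or GSE matrices ($\beta=1,2,4$) of large rank $N$. The level lies in the bulk, and away from the centre of the spectrum when $n$ is even. We prove that $a_n$, divided by its rms value, is asymptotically Gaussian if and only if $n\ll N^{(\beta+1)/(2\beta)}$. The threshold is $N$, $N^{3/4}$ and $N^{5/8}$ in the three classes, far beyond the width $\sqrt N$ of the Fourier spectrum. At the threshold every limit law has heavier than Gaussian tails, and above it the normalized amplitude tends to zero in probability. We also determine the variance of $a_n$ up to constant factors, uniformly in $n$ and in large $N$.

## I. INTRODUCTION

The simplest stationary model of periodic level dynamics is the elliptic ensemble
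$$H(\varphi)=H_1\cos\varphi+H_2\sin\varphi .$$
Here $H_1,H_2$ are independent $N\times N$ self-adjoint matrices with real, complex or quaternion entries ($\beta=1,2,4$), and with density proportional to $\exp(-\frac12\operatorname{tr}H^2)$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues, with Kramers doublets counted once. The $k$-th level has amplitudes
$$a_n=\frac1{2\pi}\int_0^{2\pi}\lambda_k(H(\varphi))e^{-in\varphi}d\varphi,\qquad s_n^2=\mathbb E|a_n|^2 .$$
Up to normalization, $n^2s_n^2$ is the Fourier transform of the velocity correlation function.

These amplitudes were studied by Guarneri, Życzkowski, Zakrzewski, Molinari and Casati [1]. They found a spectrum of width $\sqrt N$, with a tail $n^2s_n^2\sim n^{-2-\beta}$ caused by branch points close to the real axis. In their simulations low harmonics were Gaussian and high ones were not. The change, however, did not scale with $n/\sqrt N$ (their Fig. 6). We ask on what scale it takes place.

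Later work on the velocity correlation [2–4] concerns second moments. Central limit theorems are known for a single level at a fixed phase [5–7], and for the long-time displacement of a level in Dyson's model at $\beta=2$ [8]. They use logarithmically growing normalizations, which do not resolve an individual harmonic. Self-averaging of gap statistics along a pencil is proved in [9], for fixed test functions of a gap. We know of no earlier theorem on the law of $a_n$.

Fix $\kappa>0$. We assume throughout that
$$\kappa N\le k\le(1-\kappa)N,\quad\text{and}\quad |k-N/2|\ge\kappa N\ \text{ if an even harmonic is considered.}\tag{1.1}$$
Some restriction at the centre is necessary. Since $H(\varphi+\pi)=-H(\varphi)$, the even harmonics of the level $k=(N+1)/2$ vanish. Put
$$n_*=N^{(\beta+1)/(2\beta)} .$$

**Theorem 1.** *Assume (1.1), and let $N\to\infty$ with $n=n(N)\ge1$. Then $a_n/s_n$ converges in law to a standard complex Gaussian if and only if $n/n_*\to0$. More precisely:*

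1. *If $J$ is fixed, $1\le n_1<\dots<n_J$, $n_J/n_1$ is bounded and $n_J/n_*\to0$, the variables $a_{n_j}/s_{n_j}$ converge jointly to independent standard complex Gaussians.*
2. *If $n\asymp n_*$, every subsequential limit $Z$ of $a_n/s_n$ satisfies $\mathbb P(|Z|\ge x)\ge e^{-Cx\log x}$ for large $x$.*
3. *If $n/n_*\to\infty$, then $a_n/s_n\to0$ in probability.*

**Theorem 2.** *Assume (1.1). For all $N\ge N_0(\kappa)$ and $n\ge1$, with constants depending only on $\kappa$,*
$$s_n^2\asymp\frac1{Nn}\min\left\{1,\Big(\frac{\sqrt N}{n}\Big)^{\beta+3}\right\}.\tag{1.2}$$

The threshold can be guessed from the picture in [1]. A level has about $\sqrt N$ avoided crossings per period [10]. A fraction $(\sqrt N/n)^\beta$ of them are narrow enough to contribute to a high harmonic $a_n$. This leaves $(n_*/n)^\beta$ contributions. The difficulty is that they are not independent: the matrices at two generic phases determine the whole trajectory.

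In Section II we relate harmonics to Hermite expansions and isolate the narrow avoided crossings. Theorem 2 is proved in Section III and Theorem 1 in Section IV. The Appendix proves three estimates on gaps and eigenvectors.

## II. FOURIER ANALYSIS

### A. Harmonics and Hermite components

Write $\varepsilon=N^{-1/2}$, the order of the bulk spacing, and $h=1/n$. We use the scalar product $A\cdot B=\operatorname{Re}\operatorname{tr}AB$. The symbol $|\cdot|$ denotes the Hilbert–Schmidt norm of a matrix or tensor, $\|\cdot\|$ the operator norm, and $\|\cdot\|_q$ the $L^q$ norm. Phase integrals are from now on normalized to total mass one. A *bulk* index lies in $[\kappa'N,(1-\kappa')N]$ for a fixed $\kappa'>0$, and $N$ is always large.

Call a matrix *standard* if it is distributed like $H_1$. A *$\rho$-pair* consists of $X$ and $X'=\rho X+\sigma Y$, where $X,Y$ are independent and standard and $\sigma=\sqrt{1-\rho^2}$. Let $T_\rho f(X)=\mathbb E[f(X')|X]$. This operator multiplies the Hermite component $f_{(m)}$ of degree $m$ by $\rho^m$. Moreover,
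$$\mathbb E\,\nabla f(X)\cdot\nabla f(X')=\sum_m m\rho^{m-1}\|f_{(m)}\|_2^2,\qquad \mathbb E|\nabla^rf|^2=\sum_{m\ge r}\frac{m!}{(m-r)!}\|f_{(m)}\|_2^2 .$$
Taking $\rho=1-1/(2M)$ gives the implication
$$\mathbb E\,\nabla f(X)\cdot\nabla f(X')\le A/\sigma^2\ \text{ for all }\rho\quad\Longrightarrow\quad\sum_{M\le m<2M}\|f_{(m)}\|_2^2\le CA .\tag{2.1}$$

Let $a_n[f]=\int f(H(\varphi))e^{-in\varphi}d\varphi$. By stationarity, different harmonics are orthogonal. Since $H(0),H(\varphi)$ form a $\cos\varphi$-pair,
$$\mathbb E|a_n[f]|^2=\sum_m\pi_{m,n}\|f_{(m)}\|_2^2,\qquad \pi_{m,n}=2^{-m}\binom m{(m+n)/2}.\tag{2.2}$$
These are simple random walk probabilities. For $n\ge1$ they vanish unless $m\ge n$ and $m\equiv n\pmod2$, and they satisfy
$$\pi_{m,n+2}\le\pi_{m,n}\le Cm^{-1/2}e^{-cn^2/m}.$$
For $n\ge n_0(L)$ they are at least $c_L/n$ on the band
$$\mathcal B_L=\{m\equiv n\ (\mathrm{mod}\ 2):\ n^2/L\le m\le Ln^2\}.$$
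The upper bound gives, for fixed $r\ge0$ and $n\ge\max(r,1)$,
$$\mathbb E|a_n[f]|^2\le Cn^{-1-2r}\,\mathbb E|\nabla^rf|^2 .\tag{2.3}$$

The derivative $H'(\varphi)$ is standard and independent of $H(\varphi)$. Integration along the trajectory gives the Maurey–Pisier inequality
$$\|f-T_{\cos\theta}f\|_q\le C_q|\theta|\,\|\nabla f\|_q .\tag{2.4}$$

We shall also use Gaussian interpolation. For a function $\Psi$ of several correlated standard matrices, the derivative of $\mathbb E\Psi$ with respect to the correlation of arguments $a\ne b$ is $\mathbb E\,\nabla_a\cdot\nabla_b\Psi$. The formula extends by smoothing to the expressions below, which are built from Lipschitz functions of the separate arguments.

### B. Gaps and overlaps

Let $P_j=\nabla\lambda_j$ be the $j$-th eigenprojection. Put
$$g_j=\lambda_{j+1}-\lambda_j,\qquad \Pi_j=P_j+P_{j+1},\qquad p_\delta=(\delta/\varepsilon)^{\beta+1}.$$
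The next three lemmas are proved in the Appendix. The sharp threshold depends on their holding at a fixed index with no logarithmic loss.

**Lemma 1.** *Let $j$ be a bulk index, fix $l\ge1$, and put $d_l=l+\beta l(l+1)/2$.*

- *(a) $\|g_j\|_q\le C_q\varepsilon$ for every finite $q$.*
- *(b) $\mathbb P(\lambda_{j+l}-\lambda_j\le s\varepsilon)\asymp s^{d_l}$ for $0<s\le1$.*
- *(c) $\|(\lambda_i-\lambda_j)^{-1}\|_q\le C/(\varepsilon|i-j|)$ if $|i-j|\ge l$ and $1\le q<d_l$.*

**Lemma 2.** *For a $\rho$-pair, bulk $i,j$ and finite $q$, we have $\|P_i(X)\cdot P_j(X')\|_q\le C_q\varepsilon^2/\sigma^2$.*

**Lemma 3.** *For a $\rho$-pair, bulk $i,j$ and $\delta\le\varepsilon$, let $\mathcal A=\{g_i(X)\le\delta,\ g_j(X')\le\delta\}$. Then*
$$\mathbb P(\mathcal A)\le Cp_\delta\big[p_\delta+\min\{1,\delta/\sigma\}^{\beta+1}\big],\tag{2.5}$$
$$\mathbb E[1_{\mathcal A}\,\Pi_i(X)\cdot\Pi_j(X')]\le Cp_\delta^2\,\varepsilon^2/\sigma^2\qquad(\sigma\ge\varepsilon).\tag{2.6}$$

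We also need coordinates near a crossing. Write $X=X_0+x$ with $x=\frac12g_j(P_{j+1}-P_j)$. Given $X_0$, the matrix $x$ varies in the $(\beta+1)$-dimensional space of traceless self-adjoint matrices on the range of $\Pi_j$, and $g_j=\sqrt2|x|$. By invariance and the joint eigenvalue density, its conditional density is proportional to
$$\omega(x)=e^{-|x|^2/2}\prod_{i\ne j,j+1}\Big(1-\frac{g_j^2}{4z_i^2}\Big)_+^\beta,\qquad z_i=\lambda_i-\frac{\lambda_j+\lambda_{j+1}}2 .\tag{2.7}$$
Define $D_j^{-2}=N+\sum_{i\ne j,j+1}z_i^{-2}$. Then $\omega\le1$ everywhere, and $\omega\ge c$ when $g_j\le D_j$. Each $|z_i|$ is at least half the span of a group of three or more consecutive levels. Lemma 1(c) with $l=2$ therefore gives
$$\|\varepsilon/D_j\|_q\le C_q\qquad(q<3\beta+2).\tag{2.8}$$

### C. Narrow avoided crossings

Let $\Theta$ be the distribution function of the density proportional to $e^{-1/(1-s^2)}$ on $(-1,1)$. It satisfies $\Theta(s)+\Theta(-s)=1$ and $\Theta'\ge\min(\Theta,1-\Theta)$. Define a smoothed level $v_\delta(X)$ as the solution $y$ of
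$$G(X,y):=\sum_i\Theta\big((y-\lambda_i)/\delta\big)=k-\tfrac12 .$$
The right side is at distance $\frac12$ from the integers, so $\partial_yG\ge1/(2\delta)$ at a solution. Hence $v_\delta$ is unique and smooth. The remainder $u_\delta=\lambda_k-v_\delta$ satisfies $|u_\delta|\le\delta$, and it vanishes if $g_{k-1},g_k\ge\delta$.

Define $\chi(s)$, for $s\ge0$, by $\Theta(\chi)+\Theta(\chi-s)=\frac12$. This function is smooth and vanishes for $s\ge1$. Unless three consecutive levels including $\lambda_k$ lie within $3\delta$, the remainder equals
$$u_\delta^\circ=\delta\,[\chi(g_{k-1}/\delta)-\chi(g_k/\delta)].$$

**Lemma 4.** *For $\delta\le\varepsilon$ and $r=\beta+2$,*
$$\|u_\delta\|_2^2\le C\delta^2p_\delta,\qquad\|u_\delta-u_\delta^\circ\|_2^2\le C\delta^2(\delta/\varepsilon)^{3\beta+2},\qquad \mathbb E|\nabla^rv_\delta|^2\le C(\delta\varepsilon)^{-\beta-1}.$$

*Proof.* The first two bounds follow from Lemma 1(b).

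For $a\ge1$, the tensor $\nabla^a\partial_y^bG$ is given in the eigenbasis, up to sign and symmetrization, by the divided differences
$$\delta^{-a-b}\,\Theta^{(b+1)}[x_{i_1},\dots,x_{i_a}],\qquad x_i=(y-\lambda_i)/\delta .$$
(For $\beta=4$, use the complex representation.) If $\psi$ is smooth and supported in $[-1,1]$, then $|\psi[x_1,\dots,x_a]|\le C\prod(1+|x_i|)^{-1}$. Indeed, this divided difference equals that of $\psi(s)/\prod_{|x_i|>2}(s-x_i)$ at the remaining nodes. Implicit differentiation now gives, for some fixed $q\ge\beta+1$,
$$|\nabla^rv_\delta|\le C\delta^{1-r}\Lambda^q,\qquad\Lambda=\sum_i\frac{\delta^2}{\delta^2+(\lambda_i-\lambda_k)^2}.\tag{2.9}$$

By Lemma 1(c) with large $l$, $\Lambda$ is at most a constant plus a term of $L^{2q}$ norm $C(\delta/\varepsilon)^2$. The event $\min(g_{k-1},g_k)\le\delta$ therefore contributes at most $C\delta^{2-2r}p_\delta=C(\delta\varepsilon)^{-\beta-1}$.

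Off this event, put $d^{-2}=\sum_{i\ne k}(\lambda_i-\lambda_k)^{-2}$. Locally $v_\delta=\lambda_k=v_{d/2}$, with $d$ held fixed. So (2.9), applied at scale $d/2$, gives $|\nabla^rv_\delta|^2\le Cd^{-2\beta-2}$. The two adjacent gaps contribute at most $C\delta^{-2\beta-2}p_\delta$ to the average, by Lemma 1(b). The other levels contribute at most $C\varepsilon^{-2\beta-2}$, by Lemma 1(c) with $l=2$. ∎

## III. SPECTRAL CORRELATIONS

Let $\nu_m$ be the squared norm of the $m$-th Hermite component of $\lambda_k$. Apply (2.1) and Lemma 2, and for $M\ge N$ apply Lemma 4 with $\delta=M^{-1/2}$. This gives
$$\sum_{M\le m<2M}\nu_m\le C\varepsilon^2\min\{1,(N/M)^{(\beta+3)/2}\}.\tag{3.1}$$
Summing (2.2) over dyadic blocks proves the upper bound in (1.2).

For the lower bound put $k'=N+1-k$. Since $\lambda_k(-X)=-\lambda_{k'}(X)$, we may assume $k\le k'$. The components with the parity of $n$ add up to
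$$\lambda^*=\tfrac12\big(\lambda_k-(-1)^n\lambda_{k'}\big).$$
As $s_n\ge s_{n+2}$, it suffices to treat $n\ge C\sqrt N$ and $n_0\le n\le c\sqrt N$, with $C,n_0$ large and $c$ small. In both ranges we find the required weight in a band $\mathcal B_L$.

### A. The algebraic tail

Use the coordinates (2.7) with $j=k-1$. Given $X_0$, the function $\lambda^*$ is a constant plus $g_j/4$ or $g_j/2$. Since $|x|$ is not a polynomial, its mean square distance from the polynomials of degree less than $r=\beta+2$, on the ball $\{g_j\le h\}$, is $ch^2$.

Apply the Poincaré inequality of order $r$ on this ball, and integrate over the $X_0$ with $D_j\ge h$. For every polynomial $Q$ we obtain
$$h^2\,\mathbb P(g_j\le h\le D_j)\le C\|\lambda^*-Q\|_2^2+Ch^{2r}\,\mathbb E|\nabla^rQ|^2 .$$
By Lemma 1(b) and (2.8), the probability is at least $cp_h-Cp_h^2\ge c'p_h$. Let $Q$ be the part of $\lambda^*$ of Hermite degree at most $n^2$. Then
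$$ch^2p_h\le\sum_{m\equiv n}\min\{1,(m/n^2)^r\}\,\nu_m .$$
By (3.1), the terms outside $\mathcal B_L$ contribute at most $Ch^2p_h/L$. For a large fixed $L$ the band has weight at least $ch^2p_h$. Thus $s_n^2\ge ch^3p_h$, as required.

### B. The low harmonics

We test $\nabla\lambda^*$ against a smooth spectral window that moves with the level. Let $\mu=T_\rho\lambda_k$, with $\rho>0$ and $\sigma=\varepsilon$. Then $|\nabla\mu|\le1$, and $\|\mu-\lambda_k\|_q\le C_q\varepsilon$ by (2.4). Also $\nabla^2\mu=(\rho^2/\sigma)\,\mathbb E[P_k(X')\otimes Y|X]$, so $|\nabla^2\mu|\le1/\varepsilon$ by Bessel's inequality. Put
$$\eta=h^2/\varepsilon,\qquad R=(X-\mu-i\eta)^{-1},\qquad B=\eta\operatorname{Im}R=\frac{\eta^2}{(X-\mu)^2+\eta^2}.$$
We have
$$|R|^2\le2\Big(1+\frac{(\mu-\lambda_k)^2}{\eta^2}\Big)\sum_i\frac1{(\lambda_i-\lambda_k)^2+\eta^2}.$$
By Lemma 1(c), each $L^q$ norm of the right side is at most $C_q/(\varepsilon\eta)=C_qn^2$. Differentiating twice gives $|\nabla^2R|\le C|R|^3+C|R|/(\varepsilon\eta)$. Therefore
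$$\|B\|_2\le C/(n\varepsilon),\qquad\|\nabla^2B\|_2\le Cn/\varepsilon .\tag{3.2}$$

Since $\eta/\varepsilon$ is large, $\mathbb E\,P_k\cdot B\ge3/4$. For even $n$, condition (1.1), the semicircle law and $\eta\le\sqrt N/n_0^2$ give $\mathbb E\,P_{k'}\cdot B\le1/4$. For either parity it follows that $\mathbb E\,\nabla\lambda^*\cdot B\ge1/4$.

By (3.1) and (3.2), the degrees $M\le m<2M$ contribute at most $C\min(\sqrt M/n,\ n/\sqrt M)$ to this average. For a large fixed $L$, the band thus contributes at least $1/8$. Cauchy–Schwarz and (3.2) give $\sum_{\mathcal B_L}\nu_m\ge c\varepsilon^2$. Hence $s_n^2\ge c\varepsilon^2/n$, and Theorem 2 is proved. ∎

## IV. STATISTICS OF FOURIER COEFFICIENTS

Let $t_j$ be the centred trace of $(\varepsilon X)^j$. Its moments are bounded, by (2.4). By Johansson's theorem [11], $(t_1,\dots,t_m)$ converges to a nondegenerate Gaussian vector for every fixed $m$. This has the following consequence.

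**(F)** *A conjugation-invariant polynomial of degree at most $m$ and $L^2$ norm at most one equals $U(t_1,\dots,t_m)$, where $U$ has degree at most $m$ and coefficients bounded uniformly in large $N$.*

The representation is the one by power sums. If the coefficients were unbounded, rescaling would produce a nonzero polynomial vanishing almost surely on the Gaussian limit.

We write $\Omega$ for any variable whose moments are all bounded uniformly in $N$.

### A. Truncated levels

Bounded $n$ is treated in Section IV D. For $n\to\infty$, passing to subsequences leaves two cases. Fix a large $L$.

*Case I: $n=O(\sqrt N)$.* Put $b=\varepsilon$, $p=1$ and
$$f=\varepsilon^{-1}(T_{\rho_1}-T_{\rho_2})\lambda_k,\qquad\rho_1=e^{-h^2/L},\quad\rho_2=e^{-Lh^2}.$$

*Case II: $n/\sqrt N\to\infty$.* Put $b=h$, $p=p_h$ and $f=u^\circ_{Lh}/h$. Here $np=(n_*/n)^\beta$.

In both cases $s_n^2\asymp b^2p/n$, and
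$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_{l\ge n/2}\ \frac np\,\mathbb E\big|a_l[\lambda_k/b-f]\big|^2=0 .\tag{4.1}$$
In Case I, (2.2) and (3.1) bound the supremum by
$$C\sum_x\min\{1,x/L+e^{-Lx}\}\,x^{-1/2}e^{-c/x},$$
where $x=M/n^2$ and $M$ is dyadic. This tends to zero as $L\to\infty$, uniformly in $n$. In Case II, (2.3) and Lemma 4 give the bound $CL^{-\beta-1}+o(1)$.

Constants may now depend on $L$. We have
$$\mathbb E|f|^q\le C_qp,\qquad\mathbb E|\nabla f(X)\cdot\nabla f(X')|\le\frac{Cp}{h^2+\sigma^2}.\tag{4.2}$$

In Case I, the scalar product is a combination of conditional averages of overlaps of pairs with correlations $\rho_i\rho_j\rho$. Lemma 2 proves the second bound, even in every $L^q$. It also gives $\|\nabla T_{\rho_1}\lambda_k\|_q\le C\varepsilon/h$, and then (2.4) proves the first bound.

In Case II, $f$ is bounded and supported on an event of probability $O(p)$. Its gradient is a sum of two terms $O(1/h)\,1_{\{g_j\le Lh\}}(P_{j+1}-P_j)$. For $\sigma\le\varepsilon$ use (2.5). For $\sigma\ge\varepsilon$, (2.6) gives
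$$\mathbb E|\nabla f(X)\cdot\nabla f(X')|\le Cp^2n^2/(N\sigma^2),\tag{4.3}$$
which suffices because $p\le N/n^2$.

### B. Decoupling of distant phases

In this subsection and the next, $n/n_*\to0$. Thus $h=o(p)$ and $n=o(N)$.

**Lemma 5.** *Let $A,B,A',B'$ be standard matrices that are linear combinations of independent standard matrices. Suppose that $(A,B)$ and $(A',B')$ have correlation $\cos\theta$ with $\theta=O(h)$, and that $(A,A')$ is a $\rho$-pair. For either sign, the covariance $\Gamma$ of $f(\pm A)f(B)$ and $f(\pm A')f(B')$ satisfies*
$$|\Gamma|\le Cp\,[\,p+\min(1,h^2/\sigma^2)\,].\tag{4.4}$$
*Moreover $\Gamma=o(p^2)$, uniformly for $\rho$ in compact subsets of $(-1,1)$.*

*Proof.* Up to sign, $f(-X)$ is the function $f$ built from the index $k'$. So (4.4) follows from (4.2) in Case I, and from (2.5) in Case II.

Replace $B$ and $B'$ by $A\cos\theta+Y\sin\theta$ and $A'\cos\theta+Y'\sin\theta$, with new independent $Y,Y'$. Only the correlations between primed and unprimed matrices change, and they change by $O(h)$. By Gaussian interpolation, $\Gamma$ changes by $O(h)$ in Case I. In Case II it changes by $O(p^2n/N)$, by (4.3). Both errors are $o(p^2)$. The new covariance is
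$$\sum_{m\ge1}\rho^m\|W_{(m)}\|_2^2,\qquad W(X)=f(\pm X)\,T_{\cos\theta}f(X).$$
Applying (4.4) at a fixed correlation closer to one shows that the tail of this series, divided by $p^2$, is uniformly small. It remains to prove $\|W_{(m)}\|_2=o(p)$ for fixed $m$.

Apply (F) to $Q=W_{(m)}/\|W_{(m)}\|_2$. This gives
$$m\|W_{(m)}\|_2=\mathbb E\,\nabla W\cdot\nabla Q=\sum_{j\le m}\mathbb E[\partial_jU(t)\,\nabla W\cdot\nabla t_j].\tag{4.5}$$
If $Z$ has correlation $1-O(h^2)$ with $X$, then $\varepsilon\|Z-X\|\le h\Omega$. Consequently
$$P_i(Z)\cdot\nabla t_j(X)=j\varepsilon\,[(\varepsilon\lambda_i(Z))^{j-1}+O(h\Omega)].$$
The gradient of either factor of $W$ is a conditional average of at most two terms of the form
$$O(1/b)\,[P_i(Z)-(1+O(h^2))P_{i'}(Z')],$$
with $Z,Z'$ of this kind and $\varepsilon|\lambda_i(Z)-\lambda_{i'}(Z')|\le h\Omega$. In Case I we have $i=i'$. In Case II we have $Z=Z'$, and the two levels are within $Lh$. The leading terms cancel, and $|\nabla W\cdot\nabla t_j|\le\varepsilon h\Omega/b$.

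In Case I, (4.5) is therefore $O(h)$. In Case II, $\nabla W$ is supported on an event of probability $O(p)$. Hölder's inequality bounds (4.5) by $C\varepsilon p^{3/4}$, which is $o(p)$ because $p\ge1/N$. ∎

### C. The Gaussian range

We follow Bolthausen's form of Stein's method [12], with (4.2) and Lemma 5 in place of a mixing hypothesis. Take $n=n_1$ and $\gamma=\sqrt{n/p}$. By (4.1) and Theorem 2, it suffices to prove asymptotic normality of
$$F=\gamma\int w(\varphi)f(H(\varphi))\,d\varphi,$$
where $w$ is a real combination of the $e^{\pm in_j\varphi}$ with bounded coefficients. By (2.1), (2.2) and (4.2), $\mathbb EF^2\le C$.

Let $\rho_0=e^{-\tau h^2}$ and $\tilde f=f-T_{\rho_0}f$, and define $\tilde F$ from $\tilde f$. The same three formulas give $\|F-\tilde F\|_2\to0$ as $\tau\to\infty$, uniformly in $N$. Put
$$S_\varphi=\gamma\int_{|\sin(\psi-\varphi)|\le Kh}w(\psi)f(H(\psi))\,d\psi,\qquad V=\gamma\int w(\varphi)\tilde f(H(\varphi))S_\varphi\,d\varphi .$$

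For functions $\Phi,\Psi$ of $\mathbf H=(H_1,H_2)$, Gaussian interpolation gives
$$\mathbb E[(\Phi-T_{\rho_0}\Phi)\Psi]=\int_{\rho_0}^1\mathbb E\,\nabla\Phi(\mathbf H^\rho)\cdot\nabla\Psi(\mathbf H)\,d\rho,$$
where $\mathbf H^\rho$ is a $\rho$-correlated copy. The matrices $H^\rho(\varphi),H(\psi)$ form a pair with $\sigma\ge|\sin(\varphi-\psi)|$. For any $C^1$ function $\phi$ with bounded derivative, (4.2) therefore yields
$$\gamma\,\big|\mathbb E[\tilde f(H(\varphi))\,\phi(F-S_\varphi)]\big|\le C\|\phi'\|_\infty\,\gamma^2\tau h^2\frac p{Kh}=C\|\phi'\|_\infty\frac\tau K .\tag{4.6}$$
Taking $\phi(x)=x$ gives $\mathbb EV=\mathbb E\tilde FF+O(\tau/K)$.

Next take $\phi(x)=e^{iux}$ with bounded $u$, and use
$$e^{iuF}=e^{iu(F-S_\varphi)}+iuS_\varphi e^{iuF}+O(S_\varphi^2).$$
By Hölder's inequality, $\gamma\,\mathbb E|\tilde f|S_\varphi^2\le CK^2\gamma^3h^2p=CK^2(np)^{-1/2}\to0$. Hence
$$\mathbb E[\tilde Fe^{iuF}]=iu\,\mathbb E[Ve^{iuF}]+O(\tau/K)+o(1).\tag{4.7}$$

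We now show that $V$ concentrates. For $|\sin\theta|\le Kh$, consider the two products
$$f(H(\varphi+\theta))\,f(H(\varphi)),\qquad f(H(\varphi+\theta))\,T_{\rho_0}f(H(\varphi)).$$
Lemma 5 applies to the covariance of either product at phases $\varphi$ and $\varphi'$, with $\rho=\cos(\varphi-\varphi')$. Here $T_{\rho_0}$ is realized by independent auxiliary matrices, and the minus sign covers $\theta$ near $\pi$.

Integrate the absolute covariance over $\varphi,\varphi'$. For any fixed $\delta>0$, the region $|\sin(\varphi-\varphi')|\le\delta$ gives at most $Cp(\delta p+h)$, and the rest gives $o(p^2)$. The integral is thus $o(p^2)$, uniformly in $\theta$. Since $\gamma^2h=1/p$, Minkowski's inequality in $\theta$ gives $\|V-\mathbb EV\|_2\to0$.

In (4.7), let $N\to\infty$, then $K\to\infty$, then $\tau\to\infty$. We obtain
$$\frac d{du}\mathbb Ee^{iuF}+u\,\mathbb EF^2\,\mathbb Ee^{iuF}\to0$$
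locally uniformly in $u$. Therefore $\mathbb Ee^{iuF}-e^{-u^2\mathbb EF^2/2}\to0$. Now let $L\to\infty$. Orthogonality of the harmonics $\pm n_j$ identifies the limiting covariance. This proves part 1 of Theorem 1 when $n\to\infty$.

### D. Bounded harmonics

Here we reduce the level to a linear statistic, in the spirit of [7]. Let $f=(\lambda_k-\mathbb E\lambda_k)/\varepsilon$. By (3.1), $\|f\|_2^2\le C\log N$, and the Hermite degrees above $M$ contribute $O(M^{-1/2})$ to $\mathbb E|a_n[f]|^2$.

Fix $M$. Let $\ell$ be the orthogonal projection of $f$ on the span of $t_1,\dots,t_M$, and put $\hat f=f-\ell$. The coefficients of $\ell$ are bounded, by (3.1) and (F).

The operator $\mathcal L=\Delta-X\cdot\nabla$ acts on $\mathsf p_j=\operatorname{tr}(\varepsilon X)^j$ by
$$\mathcal L\mathsf p_j=-j\mathsf p_j+\frac jN\Big[\frac\beta2\sum_{i=0}^{j-2}\mathsf p_i\mathsf p_{j-2-i}+\Big(1-\frac\beta2\Big)(j-1)\mathsf p_{j-2}\Big].$$
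Centring and solving a triangular system gives $t_j=-\mathcal L\ell_j+O(\Omega/N)$, where $\ell_j$ is a bounded combination of $t_1,\dots,t_j$. For a fixed polynomial $U(t)$, integration by parts yields
$$\mathbb E[\hat f\,t_jU]=\mathbb E[U\,\nabla\hat f\cdot\nabla\ell_j]+\sum_i\mathbb E[\hat f\,\partial_iU\,\nabla t_i\cdot\nabla\ell_j]+o(1).$$

Now $\nabla t_i\cdot\nabla t_j$ is a bounded constant plus $O(\Omega/N)$. Also $\nabla f\cdot\nabla t_j=j(\varepsilon\lambda_k)^{j-1}$ has variance tending to zero. Taking $U=1$ shows that $\nabla\hat f\cdot\nabla\ell_j\to0$ in $L^2$. Induction on the degree then gives $\mathbb E[\hat fU]\to0$ for every $U$. By (F), the part of $\hat f$ of degree at most $M$ tends to zero.

It remains to treat a real combination $F$ of the $a_{n_j}[\ell]$ and their conjugates. It has $|\nabla F|\le\Omega$ and $\|\nabla^2F\|\le\Omega/N$. Chatterjee's inequality [13, Theorem 2.2] bounds its total variation distance from the Gaussian of the same mean and variance by
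$$2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .$$
For large $M$ the variance is bounded below, by Theorem 2. Letting $N\to\infty$ and then $M\to\infty$ completes part 1.

### E. At and beyond the threshold

We are now in Case II. Lemma 4, (2.3) and Theorem 2 give, with $C$ independent of $L$,
$$\frac{\mathbb E|a_n|}{s_n}\le\frac{\mathbb E|u_{Lh}|+\|a_n[v_{Lh}]\|_2}{s_n}\le CL^{\beta+2}\sqrt{np}+CL^{-(\beta+1)/2}.$$
This proves part 3, where $np\to0$.

For part 2 we have $np\asymp1$ and $s_n\asymp h^2$. We show that any fixed number of jumps occurs with a Poisson-like probability. Divide the phases modulo $\pi$ into $M=\lfloor n^{1/4}\rfloor$ equal arcs $I_j$. Showing the dependence on $L$, put
$$\xi_j^L=n\int_{I_j}e^{-in\varphi}f^L(H(\varphi))\,d\varphi,\qquad O_j^L=n\int_{I_j}1_{\{\min(g_{k-1},g_k)\le Lh\}}\,d\varphi .$$
Then $|\xi_j^L|\le C_LO_j^L$ and $\sum_j\mathbb EO_j^L\le C_L$. By (4.1), $\sum_j\xi_j^L$ approximates $a_n/h^2$ in $L^2$.

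*Step 1: jumps of a fixed size occur.* Orthogonality gives
$$\sum_j\mathbb E|\xi_j^L|^2=n^2\sum_ly_{l-n}\,\mathbb E|a_l[f^L]|^2,\qquad y_l=\sum_j|\widehat{1_{I_j}}(l)|^2 .$$
The $y_l$ form a probability distribution on the even integers, with $y_l\le CM/l^2$. Terms with $|l-n|>n/2$ contribute $O(Mp)\to0$. The same holds for a difference of two truncations. By Theorem 2 and (4.1), there are $L_0$ and $c_1>0$ such that, for each $L\ge L_0$ and large $N$,
$$\sum_j\mathbb E|\xi_j^{L_0}|^2\ge c_1,\qquad\sum_j\mathbb E|\xi_j^L-\xi_j^{L_0}|^2\le c_1/16 .$$

We remove three events from the first sum.

- The events $|\xi_j^L|<|\xi_j^{L_0}|/2$ contribute at most $c_1/4$.
- The events $|\xi_j^{L_0}|\le2\alpha$ contribute at most $C\alpha$.
- The events $O_j^{L_0}>2K$ contribute at most $C(1/K+1/M)$. Indeed, on such an event at least half of $(O_j^{L_0})^2$ comes from pairs of phases with $|\sin(\varphi-\psi)|>Kh$, and (2.5) bounds the average of that part.

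Choose $\alpha$ small and $K$ large. On what remains, $|\xi_j^{L_0}|\le CK$. Therefore
$$\sum_j\mathbb P\big(|\xi_j^{L_0}|\ge\alpha,\ |\xi_j^L|\ge\alpha\big)\ge c_2,\tag{4.8}$$
with $\alpha,c_2>0$ independent of $L$.

*Step 2: the arcs can be made conditionally independent.* Let $H^{(j)}$ be independent copies of the trajectory, and put $\sigma_0=h^{3/4}$. On $I_j$, replace $H$ by $\sqrt{1-\sigma_0^2}\,H+\sigma_0H^{(j)}$, and mark the new variables with hats. The law on each arc is unchanged. By interpolation and (4.2), the characteristic function of $\sum_j\xi_j^L$ changes, at any fixed argument, by at most
$$C_L\sigma_0^2n^2\sum_{i\ne j}\int_{I_i}\int_{I_j}\frac{p\,d\varphi\,d\psi}{h^2+\sin^2(\varphi-\psi)}\le C_L\sigma_0^2n^2pM\log n\to0 .$$
Given $H$, the variables $\hat\xi_j^L$ are independent.

*Step 3: many jumps occur together.* Let $o_j^L=\mathbb E[\hat O_j^L|H]$. Apply (2.5) with correlation $(1-\sigma_0^2)\cos(\varphi-\psi)$. It gives
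$$\mathbb E\Big(\sum_jo_j^L\Big)^2\le C_L,\qquad\sum_j\mathbb E(o_j^L)^2\le C_L\Big(\frac1M+\frac h{\sigma_0}\Big)\to0 .$$
The conditional probabilities of the hatted events in (4.8) are at most $Co_j^{L_0}$. By the Paley–Zygmund inequality, their sum exceeds $c_2/2$ with probability at least $c_3>0$, independently of $L$. Also $\max_j\mathbb P(|\hat\xi_j^L|\ge\alpha/4\,|H)\to0$ in probability.

Let $\zeta_j$ be the difference of two conditionally independent copies of $\hat\xi_j^L$. On a set of $H$ of probability at least $c_3/2$, the events $|\zeta_j|\ge\alpha/2$ have uniformly small conditional probabilities, with sum at least $c_2/4$. By the Poisson limit theorem, for fixed $J$ and large $N$, at least $J$ of them occur with probability at least $c^J/J!$.

Given $H$ and the $\zeta_j$ up to sign, the signs are independent and fair. Some choice of signs for $J$ such terms gives a sum of modulus at least $J\alpha/4$. With probability at least one half, the other terms do not decrease that modulus. Hence
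$$\liminf_{N\to\infty}\mathbb P\Big(\Big|\sum_j\hat\xi_j^L\Big|\ge J\alpha/8\Big)\ge c_4^J/J!,$$
with $c_4$ independent of $L$. Use Step 2, and let $L\to\infty$ with $J$ fixed. Every limit $Z$ of $a_n/s_n$ then satisfies $\mathbb P(|Z|\ge cJ)\ge c_4^J/J!$. This proves part 2.

If $n/n_*$ does not tend to zero, part 2 or part 3 applies along a subsequence, and excludes a standard Gaussian limit. Theorem 1 is proved. ∎

## V. CONCLUSIONS

For levels satisfying (1.1), the Fourier spectrum has two scales. Its variances turn into an algebraic tail at $n\asymp\sqrt N$, while its distributions remain Gaussian until $n\asymp n_*$. In the variable $n/\sqrt N$, the second transition moves out like $N^{1/(2\beta)}$. The distributions therefore cannot collapse on a nontrivial crossover curve in that variable, in agreement with the absence of scaling seen in [1].

The non-Gaussian harmonics carry little weight. By (1.2), those with $n\ge n_*$ hold a fraction of order $1/n_*$ of the average kinetic energy. For $\beta=2,4$, the harmonics above $\sqrt N\log N$ already hold a vanishing fraction of the mean square curvature. In these classes the non-Gaussian curvature law [4] must come from dependence among many amplitudes, each of which is asymptotically Gaussian.

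We have not identified the limit law at $n\asymp n_*$. We have also not treated edge levels, even harmonics of central levels, or banded matrices.

## APPENDIX

**Proof of Lemma 1.** For the GUE, part (a) is due to Tao [14]. Log-concavity has been used to study gaps by Johnston [15].

We use the following case of the theorem of Erdős and Yau [16, Theorem 2.3]. Let $\hat g_j$ be $g_j$ divided by the local semicircle spacing. For each smooth compactly supported $O$, we have $\mathbb EO(\hat g_j)-\mathbb EO(\hat g_i)\to0$, uniformly over bulk $i,j$.

The gaps sum to at most $2\|X\|$, so some bulk $\hat g_i$ has bounded mean. Hence $\mathbb P(\hat g_j\le C)\ge2/3$ for every bulk $j$. The ordered eigenvalues have a log-concave density, and so does $g_j$, by Prékopa's theorem. Borell's lemma turns this quantile bound into an exponential tail, which proves (a).

The comparison now extends to $O(x)=x$. The middle half of the gaps has mean sum at least $c\sqrt N$, so $\mathbb E\hat g_j\ge c$ throughout the bulk. Thus $(\lambda_{j+l}-\lambda_j)/\varepsilon\in[c,C]$ with probability at least $c$.

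Put $(\lambda_j,\dots,\lambda_{j+l})/\varepsilon$ in random order and subtract the mean of its entries. The resulting vector $y$ lies in an $l$-dimensional space and has density
$$\prod_{a<b}|y_a-y_b|^\beta\,\psi(y).$$
The function $\psi$ is permutation invariant. It is also log-concave. Indeed, once the displayed factors are removed, the eigenvalue density is log-concave on the convex set where the other levels are ordered and these $l+1$ levels lie between $\lambda_{j-1}$ and $\lambda_{j+l+1}$. In particular, $\psi$ is largest at $0$.

By the preceding bounds, $\psi(y_0)\ge c$ at some point with $|y_0|\asymp1$. The convex hull of the permutations of $y_0$ contains a ball of fixed radius about $0$, so $\psi\ge c$ on that ball. On the ball of half the radius, $\psi\ge(c\psi(0))^{1/2}$. Normalization forces $\psi(0)\le C$. Integrating the displayed density proves (b).

For (c), fit $M\ge c|i-j|$ disjoint blocks of $l$ consecutive bulk gaps between $i$ and $j$. If their lengths are $S_1,\dots,S_M$, then $|\lambda_i-\lambda_j|^{-1}\le M^{-2}\sum S_a^{-1}$. Apply (b) and Minkowski's inequality. ∎

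**Proof of Lemma 2.** The relation between eigenvalue correlations and overlaps is that of [17]. Decorrelation of bulk GOE eigenvectors at $\sigma^2\gg N^{-1+o(1)}$ is proved in [18]. The following argument has no such loss.

Condition on $X$, and let $v$ be its $i$-th eigenvector. Let $\mu_a,v_a$ be the ordered eigenvalues and the eigenvectors of the compression of $X'$ to $v^\perp$. Given this compression, the entries $y_a=v_a^*X'v=\sigma v_a^*Yv$ are independent centred Gaussians, with variance proportional to $\sigma^2$.

The $j$-th eigenpair $(\lambda_j',u)$ of $X'$ satisfies $|y_a|\,|v^*u|=|\lambda_j'-\mu_a|\,|v_a^*u|$. Sum the squares over $j\le a<j+l$ and use interlacing:
$$P_i(X)\cdot P_j(X')=|v^*u|^2\le\frac{(\lambda'_{j+l}-\lambda'_j)^2}{\sum_{a=j}^{j+l-1}|y_a|^2}.$$
For a large fixed $l$, the reciprocal of the denominator has $L^{2q}$ norm at most $C/\sigma^2$. Hölder's inequality and Lemma 1(a) finish the proof. ∎

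**Proof of Lemma 3.** We use the semi-log-convexity of Gaussian averages, a property exploited by Eldan and Lee [19].

Let $W(\Pi,X')\ge0$ be invariant under simultaneous conjugation of its arguments. Use the coordinates (2.7) at index $i$, and put
$$\phi(x)=\mathbb E[W(\Pi_i(X),X')\,|\,X=X_0+x].$$
The projection $\Pi_i$ does not depend on $x$. Hence $\phi(x)e^{\rho^2|x|^2/2\sigma^2}$ is the Laplace transform of a positive measure, and is convex. It is radial by invariance, and therefore nondecreasing in $|x|$.

Let $R=\min(\sigma,D_i)$. If $\delta<R/2$, the values of $\phi$ on $\{g_i\le\delta\}$ are at most a constant times its values on $\{R/2\le g_i\le R\}$, where $\omega\ge c$. Comparing volumes gives
$$\mathbb E[1_{\{g_i(X)\le\delta\}}W]\le C\,\mathbb E[(\alpha+U)W],\qquad\alpha=(\delta/\sigma)^{\beta+1},\quad U=(\delta/D_i(X))^{\beta+1}.\tag{A.1}$$
When $\delta\ge R/2$, the corresponding conditional bound is trivial.

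Define $U'$ in the same way from $D_j(X')$. By (2.8), both $U$ and $U'$ have $L^{9/4}$ norm at most $Cp_\delta$. Apply (A.1) to $X$ and then to $X'$:
$$\mathbb P(\mathcal A)\le C\alpha p_\delta+C\,\mathbb E[U(\alpha+U')]\le Cp_\delta(\alpha+p_\delta).$$
Together with $\mathbb P(\mathcal A)\le Cp_\delta$, this proves (2.5).

If $\sigma\ge\varepsilon$, then $\alpha\le U$ and $\alpha\le U'$. Two applications of (A.1) bound the left side of (2.6) by $C\,\mathbb E[UU'\,\Pi_i(X)\cdot\Pi_j(X')]$. Hölder's inequality with exponents $9/4,\ 9/4,\ 9$ and Lemma 2 give (2.6). ∎
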